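# Hotter Than the Audit: Sharp Limits on Black-Box Temperature Extrapolation of Best-of-$N$ Jailbreaking

Claude

*Autonomous unpublished manuscript*

## Abstract

The trap model of Biroli (2026) predicts Best-of-$N$ attack success at new decoding temperatures by postulating an Arrhenius law. We determine how well this can be done in the worst case when only softmax decoding is assumed. An auditor reads $n$ completions, at adaptively chosen temperatures up to $T_0$, and sees no logits. The vocabulary size $V\ge3$ is fixed, and each completion has at most $L$ steps with unequal logits. Whenever $L/\log n$ converges, we find the exact minimax exponent for predicting the single-attempt jailbreak rate at $T'>T_0$. For an attack with $N$ augmentations and $M$ completions of each, the error is $n^{-\gamma+o(1)}$ when $NML=o(\log n)$, with

$$\gamma=\frac1\pi\arcsin\big[(T_0/T')^{\kappa}\big],\qquad \kappa=\frac{\pi}{2\arctan\big(\pi/\log(V-1)\big)} .$$

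When $L$ is proportional to $\log n$ and $NM=n^{o(1)}$, there is an explicit critical temperature that does not depend on $N$ or $M$. Below it the error decays polynomially. Above it the error tends to $1/2$, which is no better than a blind guess. The main tool is a Paley–Wiener theorem describing the temperature curves that a decoder can produce.

## 1 Introduction

A Best-of-$N$ attack (Hughes et al., 2024) perturbs a harmful prompt at random until a completion is unsafe. Biroli (2026) studies the version with $N$ augmentations, $M$ completions of each, and decoding temperature $T$. If $p_{b,a}(T)$ is the probability that augmentation $a$ of prompt $b$ gives an unsafe completion, the attack success rate is

$$\mathrm{ASR}(N,M;T)=1-\mathbb E_b\Big[\big(\mathbb E_a(1-p_{b,a}(T))^M\big)^N\Big].\tag{1}$$

The trap model postulates $p_{b,a}=\min(1,e^{-\alpha_b-\eta_{b,a}/T})$. With this law, labels collected at $T=1$ predict the measured rates up to $T=1.5$. A defender would want a stronger result, one that holds for every softmax decoder, even at the price of more samples and a sweep over temperatures. We find the worst-case limit of any such improvement.

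The obstruction lies at complex temperature. Each token is drawn from a Gibbs law on at most $V$ states, whose partition function has no zeros in a wedge around the positive axis. Temperature curves are therefore analytic in that wedge, and we compute exactly how fast they can grow there. We then prove a converse: up to subexponential factors, decoders produce every curve that this growth allows. They can also do so while their text reveals nothing beyond the safety verdict. The auditor's task thus becomes a prediction problem that can be solved.

Section 2 discusses earlier work. Section 3 states the results, Section 4 proves them with the help of Apps. A–C, and Section 5 draws consequences for audits.

## 2 Background and related work

*Best-of-$N$ forecasting.* Feng et al. (2026) and Biroli (2026) extrapolate in the attack budget with parametric laws. Singh and Singh (2026) and Zhang, Wen and Chen (2026) establish identification and minimax limits for budget extrapolation under a fixed decoding rule. We know of no earlier minimax result for a change of temperature.

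*Fisher zeros and thermometry.* The sharp zero-free wedge for a system with $V$ levels, of slope $\pi/\log(V-1)$, is due to Raj et al. (2026). We need the optimal bound on the modulus of the partition function inside that wedge, which is Lemma 1. Its extremal spectrum has one ground state and $V-1$ degenerate excited states. Correa et al. (2015) identified this form of spectrum as the best thermometer, and Mehboudi et al. (2022) use it adaptively. Sao (2026) relates softmax zeros to step sizes in training.

*Analytic continuation.* Stable extrapolation within a given class of analytic functions is well studied (Demanet and Townsend, 2016; Batenkov, Demanet and Mhaskar, 2018; Trefethen, 2019). The arcsine above is a classical harmonic measure, and our estimator is a prediction filter in the sense of Wiener (1949). Such tools give only upper bounds for decoders until one knows which analytic functions decoders realize. Proposition 2 supplies that step.

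## 3 The microscopic model

Fix $V\ge3$ and write $D=V-1$.

- **Decoders.** A decoder is a finite tree of prefixes. Each internal node has between $1$ and $V$ children, with real logits. At temperature $T$ a child is chosen with probability proportional to $e^{\text{logit}/T}$. Each leaf is safe or unsafe.
- **Thermal depth.** A node is *flat* if its logits are equal, and *thermal* otherwise. We allow at most $L\ge1$ thermal nodes on each path. Every model with a cap of $L$ tokens qualifies.
- **Systems.** A system consists of a law of prompts, a law of augmentations for each prompt, and a decoder for each pair $(b,a)$.
- **Audits.** The auditor draws prompts and augmentations for free, and may reuse them. It requests $n$ completions at adaptively chosen temperatures $T\le T_0$ and receives their text and verdicts. It cannot see logits or force a prefix.

Fix $T'=T_0e^{\Delta}$ with $\Delta>0$. The minimax error is

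$$R_n=\inf_{\text{audits}}\ \sup_{\text{systems}}\ \mathbb E\,\big|\widehat{\mathrm{ASR}}-\mathrm{ASR}(N,M;T')\big|\le\tfrac12 .$$

The answer is built from one function of the vocabulary size. Put $\theta=\arctan(\pi/\log D)$ and $\kappa=\pi/(2\theta)$. For $0<\varphi<\theta$, let $A\in(\varphi,\pi/2)$ solve

$$2A\cot\varphi+\log\frac{\sin(A-\varphi)}{\sin(A+\varphi)}=\log D,\qquad\text{and set}\quad \Lambda(\varphi)=\log\frac{\cos\varphi}{\cos A}.\tag{2}$$

Extend $\Lambda$ evenly, with $\Lambda(0)=0$. For $\lambda\ge0$ define

$$W_\lambda(s)=\sup_{0\le\varphi<\theta}\big[\varphi|s|-\lambda\Lambda(\varphi)\big],$$

and let $s_*>0$ solve $W_\lambda(s_*)=1/2$. Finally, set

$$\Psi(\sigma)=\frac2\pi\int_0^{s_*}W_\lambda'(s)\arctan\frac\sigma s\,ds,\qquad \gamma(\lambda,\Delta)=\max_{\sigma\ge0}\big[\Psi(\sigma)-\sigma\Delta\big],\tag{3}$$

$$\Delta_c(\lambda)=\frac2\pi\int_0^{s_*}W_\lambda'(s)\,\frac{ds}{s}.\tag{4}$$

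The function $\Psi$ increases from $0$ to $1/2$, while $\Psi'$ decreases strictly from $\Delta_c$ to $0$. Hence $0\le\gamma<1/2$, and $\gamma>0$ exactly when $\Delta<\Delta_c$.

In both theorems $V$ and $\Delta$ are fixed, $n\to\infty$, and $L,N,M$ may depend on $n$.

**Theorem 1 (error exponent).** *Suppose $L/\log n\to\lambda\in[0,\infty)$.*

*(a) For all $N,M$, we have $R_n\ge n^{-\gamma(\lambda,\Delta)-o(1)}$.*

*(b) If $NML/\log n\to\lambda'<\infty$, then $R_n\le n^{-\gamma(\lambda',\Delta)+o(1)}$.*

*The two exponents agree if $N=M=1$, and also if $NML=o(\log n)$.*

**Theorem 2 (horizon).** *Suppose $L/\log n\to\lambda\in(0,\infty)$.*

*(a) If $\Delta<\Delta_c(\lambda)$ and $NM=n^{o(1)}$, then $R_n=O(n^{-c})$ for some $c>0$.*

*(b) If $\Delta>\Delta_c(\lambda)$, then $R_n\to1/2$, for all $N,M$.*

At $\lambda=0$ we have $W_0(s)=\theta|s|$ and $s_*=1/(2\theta)$. Then $\Psi'(\sigma)=\frac\theta\pi\log(1+s_*^2/\sigma^2)$, so the maximizer in (3) satisfies $\sigma/\sqrt{\sigma^2+s_*^2}=e^{-\kappa\Delta}$. The maximum equals $\frac1\pi\arctan(\sigma/s_*)$, which gives

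$$\gamma(0,\Delta)=\frac1\pi\arcsin\big[(T_0/T')^\kappa\big].\tag{5}$$

## 4 Theoretical validation

Rescale the logits so that $T_0=1$, and regard probabilities as functions of $x=\log T$. The audit covers $x\le0$ and the target is $x=\Delta$. We write

$$\ell=\log n,\qquad w(x)=e^{-(x-\Delta)^2},\qquad \hat f(t)=\int f(x)e^{-itx}dx .$$

Constants $C,c>0$ never depend on $n,L,N,M$ or the system.

### 4.1 Which temperature curves exist

The left side of (2) is strictly increasing in $A$. It runs from $-\infty$ to $\pi\cot\varphi$, and $\pi\cot\varphi>\log D$ when $\varphi<\theta$. So $A$ is well defined and real analytic, and $\Lambda(\varphi)\to\infty$ as $\varphi\uparrow\theta$.

**Lemma 1.** *Let $\arg\beta=\pm\varphi$ with $0<\varphi<\theta$, and let $E_1,\dots,E_k$ be real, with $k\le V$. Then*

$$\sum_i|e^{-\beta E_i}|\le e^{\Lambda(\varphi)}\Big|\sum_ie^{-\beta E_i}\Big| .$$

*Equality holds exactly when $k=V$ and $D$ of the energies lie $2A/|\mathrm{Im}\,\beta|$ above the remaining one.*

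*Proof.* Assume $\arg\beta=\varphi$ and $\min_i E_i=0$. Put $y_i=E_i\,\mathrm{Im}\,\beta\ge0$ and $Z=\sum_ie^{-\beta E_i}$. Then

$$\mathrm{Re}\big(e^{i(A-\varphi)}Z\big)-e^{-\Lambda}\sum_i|e^{-\beta E_i}|=\sum_ig(y_i),\qquad g(y)=e^{-y\cot\varphi}\Big[\cos(y-A+\varphi)-\frac{\cos A}{\cos\varphi}\Big].$$

Direct computation gives

$$g'(y)=-\frac{e^{-y\cot\varphi}}{\sin\varphi}\big[\cos(y-A)-\cos A\big],$$

$$g(0)=\tan\varphi\,\sin(A-\varphi),\qquad g(2A)=-e^{-2A\cot\varphi}\tan\varphi\,\sin(A+\varphi)<0 .$$

Thus $g$ decreases on $(0,2A)$ and increases on $(2A,2\pi)$. Since $g(y+2\pi)=e^{-2\pi\cot\varphi}g(y)$, its unique minimizer on $[0,\infty)$ is $2A$. Therefore $\sum_i g(y_i)\ge g(0)+Dg(2A)$, and this is zero by (2).

Equality forces the stated spectrum. For that spectrum, (2) also shows that $e^{i(A-\varphi)}Z$ is real and positive, so equality does hold. ∎

Let $p_i(z)$ be the softmax probabilities at temperature $e^z$. By Lemma 1, $\Lambda(\varphi)$ is the supremum of $\log\sup_x|\sum_i\epsilon_ip_i(x+i\varphi)|$ over all spectra and all unimodular $\epsilon_i$. Hadamard's three-lines theorem then shows that $\Lambda$ is convex.

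Substituting $A=\varphi y$ in (2) and applying the implicit function theorem at $\varphi=0$ gives

$$\Lambda'(\varphi)\sim C_V\,\varphi,\qquad C_V=y^2-1,\quad\text{where }y>1\text{ solves }\ 2y+\log\frac{y-1}{y+1}=\log D .$$

So $\Lambda'$ increases strictly from $0$ to $\infty$ on $(0,\theta)$. For $\lambda>0$, the derivative $W_\lambda'$ is the inverse function of $\lambda\Lambda'$, and $\Delta_c$ is finite and continuous in $\lambda$. Moreover $W_\lambda$ is $\theta$-Lipschitz in $s$ and continuous in $\lambda\ge0$. Consequently, if $L/\ell\to\lambda$,

$$W_L(t)=\ell\,W_{L/\ell}(t/\ell)=\ell\,W_\lambda(t/\ell)+o(\ell)\quad\text{uniformly for }|t|\le s_*\ell .\tag{6}$$

To state the converse we need some elementary decoders. A *two-level step* has one token with logit $0$ and either $1$ or $D$ *excited* tokens with logit $-1$. Run at most $L$ identical two-level steps, and take the probability that the number of excited tokens lies in a given set. Let $\mathcal K_L$ be the finite family of functions of $x$ obtained in this way. Multiplying the logits by $e^y$ turns $k(x)$ into $k(x-y)$. Define

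$$\|f\|_{(L)}=\inf\Big\{\|\mu\|_{\rm TV}:\ f(x)=\int k(x-y)\,d\mu(k,y)\Big\},$$

where $\mu$ ranges over complex measures on $\mathcal K_L\times\mathbb R$. For real $f$ we may take $\mu$ real. Also $\sup|f|\le\|f\|_{(L)}$.

**Proposition 2 (Paley–Wiener theorem for decoders).**

*(a) Let $p$ be the probability of an event under a decoder of thermal depth at most $L$, or an average of such probabilities. Then $|\widehat{wp}(t)|\le Ce^{-W_L(t)}$.*

*(b) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $L\ge1$ and all $F$ with $\hat F$ integrable and compactly supported,*

$$\|wF\|_{(L)}\le C_\varepsilon\int|\hat F(t)|\,e^{W_L(t)+\varepsilon(L+|t|)}\,dt .$$

*Proof of (a).* At $z=x+i\varphi$ with $|\varphi|<\theta$, the moduli of the transition probabilities sum to $1$ at a flat node. They sum to at most $e^{\Lambda(\varphi)}$ at a thermal node. By induction on the tree, $p$ is analytic in this strip and $|p(z)|\le e^{L\Lambda(\varphi)}$. Shift the Fourier contour to $\mathrm{Im}\,z=\pm\varphi$ and optimize over $\varphi$. ∎

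Part (b) is proved in App. A.

### 4.2 Reconstruction and extrapolation

We construct a causal filter whose spectrum is $e^{-W_L}$, cut off at the sampling noise $n^{-1/2}$. Put $u=\min(W_\lambda,1/2)$ and, for $\mathrm{Re}\,z>0$,

$$\Psi(z)=\frac12-\frac1\pi\int\frac{1/2-u(s)}{z-is}\,ds .$$

This is a Cauchy integral of a compactly supported Lipschitz function. It is continuous up to the imaginary axis and satisfies $|\Psi(z)-1/2|\le C/|z|$. If $\xi$ is a standard Cauchy variable, then

$$\mathrm{Re}\,\Psi(\sigma+i\tau)=\mathbb E\,u(\tau+\sigma\xi).\tag{7}$$

In particular $\Psi$ agrees with (3) on the positive axis. Define

$$H(z)=e^{-\ell\Psi(z/\ell)},\qquad Q(z)=1-n^{-1/2}/H(z).$$

Then $n^{-1/2}\le|H|\le1$ and $|H(it)|=e^{-\ell u(t/\ell)}$. The inequality $|1-e^{-\zeta}|\le\min(2,|\zeta|)$ for $\mathrm{Re}\,\zeta\ge0$ gives $|Q(z)|\le\min(2,C\ell^2/|z|)$. So $Q$ has $L^2$ norm $O(\ell)$ on every vertical line.

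By the classical Paley–Wiener theorem, $HQ=H-n^{-1/2}$ is the Laplace transform $\tilde h$ of a real function $h\in L^2(0,\infty)$. Set

$$m^2=\int_0^\Delta h(s)^2\,ds .$$

**Lemma 3.** *We have $m=n^{-\gamma(\lambda,\Delta)+o(1)}$. If $L/\ell\to\lambda$, then for every real $r\in L^2(\mathbb R)$ there is a real $g$ with*

$$\|g\|_{(L)}\le n^{o(1)}\|r\|_2,\qquad \sup\big|w\cdot(h*r)-g\big|\le C\ell\,n^{-1/2}\|r\|_2 .$$

The proof is in App. B.

*Proof of Theorem 1(b).* Let $p(x)=\mathrm{ASR}(N,M;e^x)$. Given its prompt and augmentations, a whole attack is a decoder of thermal depth at most $NML$. So $F=wp$ satisfies $|\hat F|\le Ce^{-W_{NML}}$.

Build the filter with $\lambda'$ in place of $\lambda$, and split $h=h_<+h_>$ at $s=\Delta$. Define $\nu$ by $\tilde\nu=\tilde h_>/H$. Since $1/H$ is bounded and analytic, $\nu$ is in $L^2$ and is supported on $[\Delta,\infty)$. From $H=n^{-1/2}+\tilde h_<+\tilde h_>$ we get

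$$1-\tilde\nu=\frac{n^{-1/2}+\tilde h_<}{H},\qquad \tilde\nu=Q-\frac{\tilde h_<}{H}.$$

The second identity gives $\|\nu\|_2\le C\ell+n^{1/2}m$. The first identity, together with $|\tilde h_<|\le\sqrt\Delta\,m$, gives

$$\Big|p(\Delta)-\int\nu(s)e^{-s^2}p(\Delta-s)\,ds\Big|\le C(n^{-1/2}+m)\int e^{\ell u(t/\ell)-W_{NML}(t)}\,dt .$$

The last integral is $n^{o(1)}$. On $|t|\le s_*\ell$ this follows from (6). Beyond that range, convexity gives $W_{NML}(t)\ge(1-o(1))|t|/(2s_*)$.

Let $Z=\int|\nu(s)|e^{-s^2}ds\le C\|\nu\|_2$. Draw $s$ with density $|\nu(s)|e^{-s^2}/Z$, and run one attack at $x=\Delta-s\le0$. Record $Z\,\mathrm{sign}\,\nu(s)$ if it succeeds and $0$ otherwise. Average $\lfloor n/NM\rfloor=n^{1-o(1)}$ independent records. Both the bias and the standard deviation are at most $n^{o(1)}(n^{-1/2}+m)$, and Lemma 3 completes the proof. ∎

*Proof of Theorem 2(a).* Choose $\varepsilon>0$ with $\Delta<\Delta_c(\lambda/(1-2\varepsilon))$. Draw $\lfloor n^\varepsilon\rfloor$ prompts and $N$ augmentations of each. Apply the single-attempt estimator above to each pair $(b,a)$, using $\lfloor n^{1-2\varepsilon}\rfloor$ completions, and clip it to $[0,1]$. Each estimate $\hat p_{b,a}$ has expected error $O(n^{-c})$. The average over prompts of $1-\prod_a(1-\hat p_{b,a})^M$ then has error $O(NMn^{-c}+n^{-\varepsilon/2})$. ∎

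### 4.3 Hiding a curve from the auditor

**Lemma 4.** *Let $f$ be real, with $\|f\|_{(L)}<1$ and $|f(x)|\le\delta\le1/2$ for $x\le0$. Put $B=NM$, take $\vartheta\in(0,1]$, and let*

$$a_\pm=1-\Big(1-\vartheta\,\frac{1\pm f(\Delta)}2\Big)^{B}.$$

*Then*

$$R_n\ge\tfrac12|a_+-a_-|\,(1-2\sqrt n\,\delta)-2/n .$$

*Proof.* We define two priors on systems, one for each sign. There is a single prompt, and augmentations have no effect. The decoder first uses flat steps to emit one of $J\ge n^3B^2$ equally likely prefixes. Below each prefix we attach an independent random subtree, built as follows.

1. Represent $f$ by a real measure $\mu$ of total variation at most $1$, and draw $(k,y)$ from $|\mu|$. Use the two-level steps of $k$, with logits multiplied by $e^y$. A leaf has score $X$ equal to the sign of $\mu$ at $(k,y)$ if the event of $k$ occurs, and $X=0$ otherwise. With the leftover probability, set $X=0$ throughout. Thus $\mathbb EX=f(x)$.
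2. Pad the subtree to depth $L$ with flat steps. At each node, name the children by an independent uniformly random injection into the vocabulary.
3. Declare each leaf unsafe independently with probability $\vartheta(1\pm X)/2$. Append a forced token that announces the verdict.

Suppose a completion begins with a prefix not seen before. By step 2, its text before the last token is uniform and independent of the verdict. The verdict is Bernoulli with mean $\vartheta(1\pm f(x))/2$.

For $x\le0$, the Kullback–Leibler divergence between these two Bernoulli laws is at most $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$. Some prefix repeats with probability at most $n^2/(2J)$. By the chain rule and Pinsker's inequality, the two laws of an adaptive transcript are within $2\sqrt n\,\delta+1/n$ in total variation.

The decoder's true jailbreak probability at $T'$ is an average of $J$ independent terms in $[0,1]$. Hence $\mathbb E|\mathrm{ASR}-a_\pm|\le B/\sqrt J\le1/n$. Le Cam's two-point inequality gives the claim. ∎

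*Proof of Theorem 1(a).* Take $r(y)=h(\Delta-y)\mathbf 1_{(0,\Delta)}(y)/m$, which has $\|r\|_2=1$. The function $h*r$ vanishes on $x\le0$ and equals $m$ at $x=\Delta$. Lemma 3 provides $g$ with

$$\|g\|_{(L)}\le n^{o(1)},\qquad \sup_{x\le0}|g|\le C\ell n^{-1/2},\qquad g(\Delta)\ge m-C\ell n^{-1/2}=n^{-\gamma+o(1)} .$$

The last equality uses $\gamma<1/2$. Dividing $g$ by a factor $n^{o(1)}$ gives an $f$ that satisfies Lemma 4 with $\delta=n^{-1/2}/4$ and has $f(\Delta)\ge n^{-\gamma-o(1)}$. With $\vartheta=1/B$, the mean value theorem gives

$$a_+-a_-\ge f(\Delta)(1-1/B)^{B-1}\ge f(\Delta)/e .\qquad∎$$

Theorem 2(b) needs $f(\Delta)\to1$, so it cannot afford the factor $n^{o(1)}$. App. C removes this loss.

## 5 Safety consequences

**The price of a hotter attack.** Substituting $s=\lambda s'$ in (4) and using the limits of $W_1'$ at $0$ and at $\infty$ gives

$$\Delta_c(\lambda)\sim\frac{2}{\pi\sqrt{C_V\lambda}}\quad(\lambda\to\infty),\qquad \Delta_c(\lambda)\sim\frac1\kappa\log\frac1\lambda\quad(\lambda\to0).$$

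So any fixed increase in temperature requires an audit that is exponentially large in $L$.

For $V=1.5\times10^5$ we have $\kappa\approx6.1$ and $C_V\approx36.5$. At $T'=1.5\,T_0$, even the best-case exponent (5) is only $0.027$. The source paper's main grid has a cap of $96$ tokens and $n=1.2\times10^7$. For these values the first formula gives $\Delta_c\approx0.04$, a temperature increase of about 4%. These numbers are substitutions into asymptotic formulas, not finite-sample guarantees.

**Ordinary length caps.** The decoders of Lemma 4 need only $L+\lceil\log(n^3B^2)/\log V\rceil+1$ tokens. Suppose that $L$ caps *all* tokens, that $NM=n^{o(1)}$, and that $\lambda>3/\log V$. Then the upper bounds are unchanged, and the lower bounds hold with $\lambda$ replaced by $\lambda-3/\log V$. For the vocabulary above this shift is about $0.25$.

**What a defender should record.** Access to logits changes the rate. Run attacks at $T_0$ and reweight them by their likelihood ratio, as in Ferrenberg and Swendsen (1988). Put $\rho=T_0/T'$ and $a=\min(2,1/(1-\rho))$.

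At a thermal node the ratio is $p_i^{\rho-1}/\sum_jp_j^\rho\le p_i^{\rho-1}$, so its $a$-th moment is at most $V$. The weight of a whole attack therefore has $a$-th moment at most $V^{NML}$. The von Bahr–Esseen inequality states that $\mathbb E|\sum X_i|^a\le2\sum\mathbb E|X_i|^a$ for independent centered variables. For fixed $L,N,M$ it gives error $O(n^{-\min(1/2,\rho)})$. At $T'=1.5\,T_0$ the exponent rises from $0.027$ to $1/2$.

**What the trap model assumes.** Our results do not contradict the measurements of Biroli (2026). They show that, beyond $\Delta_c$, the accuracy of the temperature transfer rests on a property of the tested model that a colder black-box audit cannot certify. Nor does it help to know that a system is close to a given one. The rate (1) is linear in the law of prompts, so replacing a fixed fraction of the prompts by our examples only multiplies the lower bounds by that fraction.

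## 6 Conclusion

For black-box audits of arbitrary softmax decoders, worst-case extrapolation to a higher temperature is governed by the single function $\Lambda$. It gives the exact error exponent for single attempts, and for full attacks when $NML=o(\log n)$. When $L$ is proportional to $\log n$, it gives a sharp horizon shared by all budgets $NM=n^{o(1)}$.

### Ethics statement

*Limitations.* The results are asymptotic and worst-case. The hard decoders are large random trees, and we make no claim that training produces them. For $NM>1$ and $\lambda>0$ we determine the horizon but not the exact exponent below it. At $\Delta=\Delta_c$ we show only that $R_n\ge n^{-o(1)}$. The upper bounds may use every temperature below $T_0$, while the lower bounds also cover any smaller sweep. Audits that force prefixes are not treated.

*Ethical concerns.* This paper concerns the limits of evaluation and gives no new attack on a deployed model.

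## A Saddle-point evaluation of the decoder spectrum

This appendix proves Proposition 2(b). We first show that if $\hat\psi$ is $C^1$ and supported in $[t-1,t+1]$, then

$$\|\psi\|_{(L)}\le C_\varepsilon\,e^{W_L(t)+\varepsilon(L+|t|)}\,\|\hat\psi\|_{C^1}.\tag{8}$$

By conjugation we may assume $t\ge0$.

**Deconvolution.** Write $k\in\mathcal K_L$ as $k(x)=K(e^{-x})$, and put

$$\mathcal M(t')=\int_0^\infty K'(y)\,y^{it'}dy=-\widehat{k'}(t') .$$

Suppose that $|\mathcal M|\ge\mu_0$ and $|\mathcal M'|\le C\mu_0$ on $[t-1,t+1]$. Define $g$ by $\hat g(t')=-it'\hat\psi(t')/\mathcal M(t')$.

Then $(g*k)'=\psi'$. Since $\int g=0$ and $k$ has a limit at $-\infty$, both $g*k$ and $\psi$ vanish at $-\infty$. So $g*k=\psi$. The inequality $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$ now gives

$$\|\psi\|_{(L)}\le C(1+t)\,\|\hat\psi\|_{C^1}/\mu_0 .\tag{9}$$

**One token.** Let $P(y)=De^{-y}/(1+De^{-y})$ be the probability of an excited token, and take $K=P$. Its poles are at $\log D+i\pi(2j+1)$, $j\in\mathbb Z$, each with residue $-1$. The pole $y_0=\log D+i\pi$ has argument $\theta$.

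Rotate the contour to an angle $\varphi_1$ just past this pole. This gives

$$\mathcal M(t)=-2\pi t\,y_0^{\,it-1}+O(e^{-\varphi_1t}),$$

and the same remainder bound holds after differentiating in $t$. So for large $t$ we have $|\mathcal M|\asymp te^{-\theta t}$ and $|\mathcal M'|\le Cte^{-\theta t}$.

For bounded $t$, use $K(y)=1/(1+e^y)$ instead. Then

$$\mathcal M(t)=-\Gamma(1+it)\,(1-2^{1-it})\,\zeta(it).$$

This never vanishes, because the Riemann zeta function has no zeros on the imaginary axis (Titchmarsh, 1986, Chs. II–III). By (9), for all $t\ge0$,

$$\|\psi\|_{(L)}\le Ce^{\theta t}\,\|\hat\psi\|_{C^1}.\tag{10}$$

Since $W_1(s)/s\to\theta$, there is $s_1$ such that $W_L(t)\ge(\theta-\varepsilon)t$ whenever $t\ge s_1L$. So (10) proves (8) when $t\ge s_1L$. It also proves (8) when $t\le\varepsilon L/\theta$, and when $L$ is bounded.

**Many tokens.** It remains to treat large $L$ with $t/L$ in a fixed compact subset of $(0,\infty)$. Choose $\varphi$ with $t=L\Lambda'(\varphi)$, so that $W_L(t)=\varphi t-L\Lambda(\varphi)$. Put

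$$y_*=\frac{2Ae^{i\varphi}}{\sin\varphi},\qquad v_*=\log y_*,\qquad q=\frac{|P(y_*)|}{|P(y_*)|+|1-P(y_*)|}.$$

Take $j=\lceil qL\rceil$ and $K=\binom Lj P^j(1-P)^{L-j}$. With $y=e^v$ and $|\mathrm{Im}\,v|<\theta$, define

$$S(v)=q\log\frac Pq+(1-q)\log\frac{1-P}{1-q}.$$

Jensen's inequality and Lemma 1 give

$$\mathrm{Re}\,S(v)\le\log(|P|+|1-P|)\le\Lambda(\mathrm{Im}\,v).$$

On the line $\mathrm{Im}\,v=\varphi$, equality holds at $v_*$ and nowhere else. Differentiating at this point of contact gives $S'(v_*)=-i\Lambda'(\varphi)$.

Next, $S'=y(P-q)$ and $S''=S'-y^2P(1-P)$. The equality case of Lemma 1 shows that $\arg(1+De^{-y_*})=-(A-\varphi)$. Hence $P(1-P)$ has argument $-2A+2(A-\varphi)=-2\varphi$ at $y_*$. It follows that $y_*^2P(1-P)>0$ and $\mathrm{Re}\,S''(v_*)<0$.

We have $dK/dv=Ky(LP-j)$. Shifting the contour gives, for $|t'-t|\le1$,

$$\mathcal M(t')=c_L\int_{\mathrm{Im}\,v=\varphi}e^{LS(v)+itv}\;y\Big(P-\frac jL\Big)(De^{-y})^{\,j-qL}\,e^{i(t'-t)v}\,dv .$$

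Here $c_L=L\binom Ljq^{qL}(1-q)^{(1-q)L}\asymp L^{1/2}$ by Stirling's formula.

The exponent $LS(v)+itv$ is stationary at $v_*$. Its real part has a unique, nondegenerate maximum there, equal to $-W_L(t)$. The remaining factor is bounded away from zero at $v_*$, because $y_*(P-j/L)=-i\Lambda'(\varphi)+O(1/L)$.

The tails are negligible. As $\mathrm{Re}\,v\to-\infty$, we have $\limsup\mathrm{Re}\,S\le0<\Lambda(\varphi)$, and the factor $y$ makes the integrand integrable. As $\mathrm{Re}\,v\to\infty$, we have $\mathrm{Re}\,S=-q\,\mathrm{Re}\,y+O(1)$.

Laplace's method therefore gives

$$|\mathcal M(t')|\asymp e^{-W_L(t)},\qquad|\mathcal M'(t')|\le Ce^{-W_L(t)},$$

uniformly for $\varphi$ in a compact subset of $(0,\theta)$. Together with (9), this proves (8).

**Assembling the frequencies.** Use a smooth partition of unity to split $\widehat{wF}=\frac1{2\pi}\hat w*\hat F$ into pieces $\hat\psi_j$ supported in $[j-1,j+1]$, $j\in\mathbb Z$. Since $\hat w$ is Gaussian,

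$$\|\hat\psi_j\|_{C^1}\le C\int|\hat F(t)|\,e^{-(t-j)^2/6}\,dt .$$

Apply (8) to each piece and sum over $j$, using that $W_L$ is $\theta$-Lipschitz. ∎

## B Filter estimates

This appendix proves Lemma 3.

**The size of $m$.** For $\sigma>0$, Plancherel's theorem gives

$$I(\sigma):=\int_0^\infty h(s)^2\,n^{-2\sigma s}\,ds=\frac1{2\pi}\int|HQ|^2(\sigma\ell+it)\,dt .$$

The function $u$ is even and nondecreasing on $[0,\infty)$. So (7) implies $\mathrm{Re}\,\Psi(\sigma+i\tau)\ge\Psi(\sigma)$, and hence $I(\sigma)\le C\ell^2n^{-2\Psi(\sigma)}$.

For $|t|\le1$ we have $|H(\sigma\ell+it)|\asymp n^{-\Psi(\sigma)}$. There also $Q\to1$, because $\Psi(\sigma)<1/2$. Therefore

$$I(\sigma)=n^{-2\Psi(\sigma)+o(1)}\quad\text{for each }\sigma>0.\tag{11}$$

The inequality $m^2\le n^{2\sigma\Delta}I(\sigma)$ now gives $m\le n^{-\gamma+o(1)}$.

For the reverse bound, fix $0<\Delta'<\min(\Delta,\Delta_c)$ and choose $\sigma$ with $\Psi'(\sigma)=\Delta'$. By (11) and Chernoff's bound, the probability density $h(s)^2n^{-2\sigma s}/I(\sigma)$ concentrates at $\Delta'$. So for each small $\eta>0$ and all large $n$,

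$$m^2\ge\tfrac12I(\sigma)\,n^{2\sigma(\Delta'-\eta)}=n^{-2\gamma(\lambda,\Delta')-2\sigma\eta+o(1)} .$$

Let $\eta\to0$, and then let $\Delta'\uparrow\min(\Delta,\Delta_c)$. The bound follows because $\gamma$ is continuous in $\Delta>0$ and vanishes for $\Delta\ge\Delta_c$.

**The splitting.** The Fourier transform of $h*r$ is $H(it)Q(it)\hat r(t)$. Let $F$ be the part of $h*r$ with frequencies $|t|\le s_*\ell$, and put $g=wF$.

On these frequencies $|HQ|\le2e^{-\ell W_\lambda(t/\ell)}$. Proposition 2(b), (6) and the Cauchy–Schwarz inequality give $\|g\|_{(L)}\le n^{o(1)}\|r\|_2$.

On the other frequencies $|H|=n^{-1/2}$. Since $Q$ has $L^2$ norm $O(\ell)$, their contribution is uniformly at most $C\ell n^{-1/2}\|r\|_2$. ∎

## C Complete failure beyond the horizon

This appendix proves Theorem 2(b). We start from a thermometer that switches on just below $T'$. We then cancel its trace on $x\le0$ with a correction of vanishing norm.

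Fix $\Delta_c<\Delta_0<\Delta_1<\Delta_2<\Delta$ and put $d=\Delta_0-\Delta_c$. Since $\lambda>0$, there is $C_0$ with $|u'(s)|\le\min(\theta,2C_0|s|)$. By (7) and the concavity of $\Psi$,

$$\mathrm{Re}\,\Psi(\sigma+i\tau)\le\sigma\Delta_c+C_0\tau^2+|\tau|\,\eta(\sigma),\qquad \eta(\sigma)=\mathbb E\min(\theta,2C_0\sigma|\xi|).\tag{12}$$

As $\eta(\sigma)\to0$ when $\sigma\to0$, we can choose $\varepsilon>0$ with $C_0\varepsilon\le1/4$ and $\eta(\varepsilon d)\le d/4$. Put $\Omega=\varepsilon\ell$.

**Inverting one Gaussian.** Let $g_y(x)=e^{-\Omega(x-y)^2/2}$, and define $r_y$ by $\hat r_y(t)=\hat g_y(t)/H(it)$. Since $u(s)\le C_0s^2$, we have $|\hat r_y(t)|\le C\Omega^{-1/2}e^{-t^2/(4\Omega)}$. Thus $\|r_y\|_\infty+\|r_y\|_2\le C$ for every $y$.

For $y\ge\Delta_0$, shift the inversion contour to $z=\ell(\sigma+i\tau)$ with $\sigma=\varepsilon d$:

$$|r_y(x)|\le C\ell^{1/2}e^{\sigma\ell x}\int\exp\Big(\ell\Big[-\sigma y+\frac{\sigma^2-\tau^2}{2\varepsilon}+\mathrm{Re}\,\Psi(\sigma+i\tau)\Big]\Big)\,d\tau .$$

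By (12), the bracket is at most

$$-\frac{\varepsilon d^2}2-\frac{\tau^2}{4\varepsilon}+\frac{|\tau|d}4\ \le\ -\frac{3\varepsilon d^2}8-\frac{\tau^2}{8\varepsilon}.$$

Hence

$$|r_y(x)|\le Cn^{-3\varepsilon d^2/8}\,e^{\varepsilon d\ell x}\qquad(y\ge\Delta_0).\tag{13}$$

**The thermometer.** Let $q(x)=1/(1+\exp(e^{-x}))$, which is increasing, and define

$$\Theta(x)=\Pr\big[\mathrm{Bin}(L,q(x))\ge Lq(\Delta_2)\big]\in\mathcal K_L .$$

By Hoeffding's inequality, $\Theta\le n^{-c}$ on $x\le\Delta_1$, and $\Theta\to1$ uniformly near $\Delta$. Also $\Theta(x)\le2^Lq(x)^{Lq(\Delta_2)}$. So $\Theta\le1/n$ on $x\le-Y$, for a large constant $Y$.

Let $\phi$ be the centered Gaussian density with variance $1/(\Omega+2)$, and put $F_0=\phi*\Theta$. Then $\|F_0\|_{(L)}\le1$ and $F_0(\Delta)\to1$. After enlarging $Y$, we have

$$F_0=wG+O(1/n)\quad\text{on }x\le0,\qquad\text{where }\ G=\frac{\phi*(\Theta\mathbf 1_{[-Y,Y]})}{w}.$$

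Completing the square gives

$$G=\int_{-Y}^Y\alpha(y)\,\Theta(y)\,g_{y'}\,dy,\qquad y'=y+\frac{2(y-\Delta)}\Omega,\qquad 0<\alpha(y)\le C\ell^{1/2}.$$

**The correction.** Put $r=\int_{-Y}^Y\alpha(y)\Theta(y)\,r_{y'}\,dy$, so that $G=n^{-1/2}r+h*r$. Let $r_-=r\mathbf 1_{x\le0}$.

For $y\le\Delta_1$ we use $\Theta(y)\le n^{-c}$. For $y>\Delta_1$ and large $n$ we have $y'\ge\Delta_0$, so (13) applies. Together these give

$$\|r_-\|_\infty+\|r_-\|_2\le n^{-c}$$

for some $c>0$. Because $h$ is supported on $[0,\infty)$, we have $G=n^{-1/2}r_-+h*r_-$ on $x\le0$.

Lemma 3, applied to $r_-$, provides $g$ with

$$\|g\|_{(L)}=o(1),\qquad \sup_{x\le0}|F_0-g|=o(n^{-1/2}).$$

So $f=(F_0-g)/(1+\|g\|_{(L)}+1/n)$ satisfies Lemma 4 with $\delta=o(n^{-1/2})$. It also has $f(\Delta)\ge1-\eta_n$ for some positive $\eta_n\to0$.

Take $\vartheta=\min(1,\eta_n^{-1/2}/B)$. Then $a_-\le\eta_n^{1/2}/2$ and $1-a_+\le\max\big(\eta_n/2,\ e^{-\eta_n^{-1/2}/2}\big)$. Lemma 4 gives $R_n\to1/2$. ∎
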